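# A Converse to Boolean and Linear Pruning: Perfect Constant-Memory Monitoring over Tame Invertible Data Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor for a stream specification with uncertain inputs and assumptions is perfect if it infers everything about the present instant that the observations imply. Kallwies, Leucker and Sánchez built perfect constant-memory monitors for Booleans and for linear algebra, and asked which other theories and combinations admit them. We answer this question for all theories that are *tame* and *invertible*. Tame means definable in an o-minimal structure that contains real arithmetic, exponentials and restricted analytic functions. Monitors must be tame too. Invertible means that every sort has a binary operation that can be solved uniquely for either argument. Such a theory has perfect constant-memory monitors for all specifications with assumptions if and only if, after a change of coordinates, it consists of a finite theory and linear algebra with no interaction between them. Otherwise, for one fixed specification with exact or missing inputs, no such monitor can even detect a violation of the assumptions. For readings that may state constraints, we also classify two families without invertibility: polynomial operations that are not all unary, and extensions of difference constraints by finitely many closed tame relations.

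## 1 Introduction

This paper studies which data theories allow runtime verification under uncertainty with full precision and constant memory. We work with the stream language Lola [5], in which equations compute output streams from input streams. When inputs are missing, a *symbolic monitor* [13] keeps constraints on the unknown values and combines them with assumptions about the system. These constraints grow with the trace unless they are *pruned*.

Kallwies, Leucker and Sánchez [13] showed that Boolean constraints and linear equations can be pruned to constant size without loss. They also gave a counterexample for a mixed fragment with inequalities. Their first open problem is to find the other theories, and combinations of theories, for which lossless pruning is possible.

**Example 1.** Consider this specification.

```
In      kick, compass
Def     rate := rate[-1|0] + kick[now]
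Def     dir  := dir[-1|0]  + rate[now]
Assume  compass[now] = dir[now]
```

Over the reals it belongs to linear algebra, so constant memory suffices. If we read $+$ and $0$ as multiplication and $1$ on the positive reals, the equations are no longer linear. Constant memory still suffices, because the monitor can take logarithms.

Now let the values be angles. Suppose that *kick* is missing at the first instant and $0$ afterwards, and that *compass* is first observed at the $N$-th instant, with value $0$. Then *rate* is one of the $N$ angles $2\pi i/N$. No constraint of fixed size over arithmetic, exponentials and logarithms describes all these sets. ∎

The example shows that the syntax of a theory does not settle the question. An impossibility proof has to exclude changes of coordinates and monitors that store something other than formulas. Our main result does this, and shows that the two positive cases of [13] account for all others among tame invertible theories.

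Invertibility holds for Booleans, machine words, reals, vectors, angles, rotations and rigid motions with their usual operations. The operation need not be associative, commutative or continuous, and the theory may contain any further tame symbols. Tameness excludes unbounded integers and the floor function. Some such restriction on monitors is necessary, since one unrestricted real register can encode a whole trace.

*Related Work.* Finkbeiner, Fränzle, Kohn and Kröger give a syntactic fragment with exact constant-memory monitors under measurement noise [8], and zonotope approximations beyond it [9]. Gianola, Montali and Winkler give conditions on theories under which anticipatory monitoring is solvable [10]. These are sufficient conditions. Closure under conjunction and projection is classical for affine equations [14], difference constraints and octagons [18]. Over finite domains, the size of existential conjunctive definitions is studied as a function of their arity [4]. Here the arity is fixed and the domain is infinite.

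The principle that small families of definable sets force linearity comes from model theory [3, 11, 12, 17, 20]. Those results assume closure under negation and disjunction, whereas a monitor faces only conjunctions of bounded width. We adapt Weil's construction of a group from generic data, as developed for o-minimal structures in [21, 22]. Studying a loop through its multiplication group is standard [19]. Our corner-counting argument develops the polygon example of [13]. The alternative between sums and products in Theorem 2 resembles that of Elekes and Rónyai [7], although the hypothesis and the proof differ.

Our contributions, all for tame theories and monitors, are the following.

1. An invertible theory has perfect constant-memory monitors exactly when it splits into a finite and a linear part (Theorem 1). The lower bound uses assumptions, but only exact or missing inputs and one Boolean verdict.
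2. A theory of real polynomial operations, not all unary, has such monitors exactly when the operations are all affine or all monomials about a common point (Theorem 2).
3. Difference constraints extended by finitely many closed relations have such monitors in exactly three cases: octagons, packing constraints and covering constraints (Theorem 3).

In the last two results, readings may state atomic constraints on the current inputs. The proofs are given in the appendix.

## 2 Preliminaries

*Tame sets.* A set or function is *tame* if it is definable, with real parameters, in the Pfaffian closure of the real field with restricted analytic functions. This includes arithmetic, order, $\exp$, $\log$, and sine and cosine on bounded intervals. The structure is o-minimal [23] and has analytic cell decomposition [16]. We use the following facts from these papers and from [6].

- **(T1)** Tame sets are closed under first-order definitions. Tame relations have tame choice functions, and tame equivalence relations have tame sets of representatives.
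- **(T2)** A tame set has a finite partition into *cells* on which a given tame function is analytic. Cells are connected analytic manifolds, tamely diffeomorphic to open cells. Dimension is preserved by tame bijections and is additive along fibres. For nonempty $S$, $\dim(\overline S\setminus S)<\dim S$.
- **(T3)** For tame $Q$, the sets $Q_q=\{v\mid (q,v)\in Q\}$ have a bounded number of connected components.
- **(T4)** A function analytic near a compact box is tame on that box. A $C^2$ function on an open cell is tame if its partial derivatives are tame.

A family of sets is *bounded* if all its members have the form $Q_q$ for one tame $Q$. Applying a fixed first-order construction to a bounded family gives a bounded family.

A *corner* of a planar set is an isolated point of the set where its boundary fails to be locally a $C^1$ curve. By (T1) and (T3), the number of corners is bounded in a bounded family.

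*Theories.* A *tame theory* has finitely many sorts, each a nonempty tame set. It has equality, all values as constants, and function and predicate symbols with tame interpretations. A symbol may depend tamely on real parameters, as in $c\cdot x$ or $x\le y+c$. Parameters are always instantiated by numbers.

A predicate can be asserted, but its truth value is available as a stream only if the theory contains the corresponding Boolean function. A relation is *expressible* if it is defined by an existentially quantified conjunction of atoms.

*Specifications.* A specification has finitely many input and output streams, a defining equation for each output, and finitely many atoms as assumptions. As in [13], all offsets are $-1$ or $0$.

It also has a finite list of *patterns*, which are atoms over the current inputs with holes for constants or parameters. A *reading* selects some patterns and fills their holes. Readings are *plain* if all patterns have the form $x=\square$, so that each input is exact or missing.

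Let $\Phi^t$ be the conjunction of all equations, assumptions and readings up to time $t$. Let $B^t$ be the set of tuples of stream values at time $t$ that extend to a solution of $\Phi^t$.

## 3 A Framework for Memory Lower Bounds

### 3.1 Pruning and Monitors

**Definition 1 (Prunable theory).** A theory is *prunable* if, for every tuple of sorts, the expressible relations on these sorts form a bounded family.

This is perfect constant pruning in the sense of [13], where the pruned constraints may use any finite tame vocabulary and each symbol or constant has size one. Indeed, formulas of bounded size have finitely many shapes, so they define a bounded family. Conversely, $v\in Q_q$ is a constraint of constant size.

**Definition 2 (Tame monitor).** A *tame monitor* has a state $q^t\in\mathbb R^c$, for a fixed $c$, which it updates by a tame function of the previous state and the reading.

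- It is *perfect* if there is a tame $Q$ such that always $B^t=Q_{q^t}$.
- It *detects inconsistency* if there is a tame set that contains $q^t$ exactly when $\Phi^t$ is unsatisfiable.

A theory is *monitorable* if each of its specifications has a perfect tame monitor.

Any monitor with a fixed number of real registers and a bounded number of tame operations and tests per event is tame. A perfect monitor can decide $\Phi^t\models\alpha$ for each tame predicate $\alpha$ on the current values. In particular, it detects inconsistency.

### 3.2 Streamable Families

A single specification has only finitely many streams, so our lower bounds must reuse variables.

**Definition 3 (Streamable family).** Fix finitely many registers and finitely many existentially quantified conjunctions with holes. A *program* starts with arbitrary register values and executes a finite sequence of instructions. An instruction either forgets a register or asserts one of the formulas on the registers, with its holes filled. The *result* is the set of possible final values of designated registers.

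A family of such results is *streamable*. It is *plainly streamable* if the holes stand only for data values, and not for parameters of symbols.

For example, in a group the $N$-fold products of one expressible set form a plainly streamable family. So do the finite intersections of its translates.

**Definition 4 (Invertible theory).** A theory is *invertible* if each sort has an expressible quasigroup operation $*$. This means that in $x*y=z$ any two values determine exactly one third value.

Writing $/$ and $\backslash$ for the two divisions, the operation $x\cdot y=(x/b)*(a\backslash y)$, for fixed $a,b$, has the identity $e=a*b$. So each sort has an expressible *loop*, that is, a quasigroup with identity.

A loop provides a switch. Under the assumption $y=x\cdot s$, the reading $s=e$ enforces $x=y$, while a missing $s$ enforces nothing.

**Lemma 1.** *The following hold for every tame theory.*

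1. *If it is prunable, it is monitorable.*
2. *If every specification has a tame monitor that detects inconsistency, every streamable family is bounded.*
3. *If it is invertible and every specification with plain readings has such a monitor, every plainly streamable family is bounded.*

## 4 The Framework at Work

### 4.1 Invertible Theories

**Example 2.** Take the nonzero reals with multiplication. The map $x\mapsto(\operatorname{sign}x,\log|x|)$ turns $xy=z$ into a Boolean equation and a linear equation that share no variables. The two strategies of [13] can then prune the two parts separately. ∎

**Definition 5 (Split theory).** A theory *splits* if each sort has a tame bijection onto some $F\times\mathbb R^k$, with $F$ finite, such that the following holds. Every predicate and every function graph becomes the product of a relation on the finite components and an affine subspace on the real components.

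**Theorem 1.** *For a tame invertible theory the following are equivalent.*

- *(a) It is prunable.*
- *(b) It is monitorable.*
- *(c) Every specification with plain readings has a tame monitor that detects inconsistency.*
- *(d) It splits.*

**Corollary 1.** *In a monitorable tame invertible theory, a sort that is a group under an operation of the theory is the direct product of a finite group and some $(\mathbb R^k,+)$. A tame theory on the sorts $\mathbb B$ and $\mathbb R$ that contains $\wedge,\neg,+$ is monitorable if and only if all its predicates and function graphs are products of a Boolean relation and an affine subspace in the given coordinates.*

Thus angles, rotations and rigid motions are not monitorable. Booleans and linear algebra cease to be monitorable when we add a comparison, a real-valued if-then-else, a cast from Booleans to reals, or any tame non-affine real function.

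The substance of Theorem 1 is that (c) implies (d). We now state the steps of this proof. Lemmas 2–6 assume (c), so every plainly streamable family is bounded.

*The group of translations.* Let $D$ be the product of all sorts, with the product loop. Put $L_a(x)=a\cdot x$ and $R_a(x)=x\cdot a$. Define

$$Y=\{L_aL_b^{-1}R_{a'}R_{b'}^{-1}\mid a,b,a',b'\in D\}.$$

Let $Y_j$ be the set of products of $j$ elements of $Y$. These sets increase, and their union $G$ is a transitive group of permutations of $D$. Each element of $Y_j$ is denoted by a *word* in $D^{4j}$.

The graphs of the elements of $G$ are plainly streamable, hence bounded. By (T1) we can therefore code the elements of $G$ by distinct points of a single $\mathbb R^c$. In this coding each $Y_j$ is tame, as are the group operations on $Y_j$ and the map from words to codes.

A subset of $G^n$ is called *tame* if it is a tame subset of some $Y_j^n$. It is called *expressible* if the set of word tuples denoting its elements is also expressible.

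**Lemma 2.** *$G$ has the structure of a real analytic Lie group with a tame chart at the identity. Every tame subset of $G$ is a finite union of cells whose inclusions into $G$ are $C^2$.*

**Lemma 3.** *A subgroup that meets every $Y_j$ in a tame set is closed. For any family of such subgroups and any $j$, some finite subfamily has the same intersection within $Y_j$.*

Applied to point stabilizers, Lemma 3 gives for each $j$ a finite tuple over $D$ that no element of $Y_j$ fixes except the identity. We call it a *base* for $Y_j$.

An equation between words can be tested on a base for a large enough $Y_j$. Hence the group operations on each $Y_j$ are expressible, and expressibility does not depend on $j$. Lemma 3 also shows that the centralizer of any subset meets each $Y_j$ in an expressible set.

*From bounded memory to linearity.* The next lemma says that a segment in an expressible set cannot end, because an endpoint would produce arbitrarily many corners.

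**Lemma 4.** *Let $S\subseteq G^n$ be expressible and $\gamma:\mathbb R\to G^n$ a continuous homomorphism. If $\gamma^{-1}(S)$ has nonempty interior, it is all of $\mathbb R$.*

Write $H^0$ for the identity component of a closed subgroup $H$. A *vector group* is an expressible closed subgroup of $G$ with a tame Lie group isomorphism onto some $(\mathbb R^k,+)$.

**Lemma 5.** *If a subgroup $H$ meets every $Y_j$ in an expressible set and $H^0$ is abelian, then $H^0$ is a vector group.*

**Lemma 6.** *Every nonempty expressible subset of a finite product of vector groups is an affine subspace.*

To finish, we apply Lemma 6 to the relation $gh=hg$ and to conjugation. This shows that $G^0$ is a central vector group, which yields coordinates $D\cong F\times G^0$. A last application shows that the finite coordinate cannot influence the linear one.

### 4.2 Polynomial Operations

**Example 3.** Multiplication on all of $\mathbb R$ is not invertible. It expresses the disjunction $x=0\vee y=0$, and the guarded equation $b=0\vee x=y$ as $bx=by$. Nevertheless it is prunable. For each set of streams that may vanish, it suffices to store the possible signs of the others and one affine subspace for their logarithms. ∎

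Among polynomial theories that can combine two values, this is the only further case.

**Theorem 2.** *Consider a tame theory on $\mathbb R$ whose symbols are polynomial functions, at least one of which depends on two arguments. It is prunable if and only if it is monitorable, and this holds exactly in the following cases.*

- *All its functions are affine.*
- *There is a $p\in\mathbb R$ such that each of its functions has the form $p+c\prod_i(x_i-p)^{d_i}$.*

### 4.3 Interval Readings

Noisy sensors require the *bounds* $c\le x$ and $x\le c$. They cannot be combined with any operation that mixes two values.

**Proposition 1.** *A tame theory on $\mathbb R$ that contains the bounds is not monitorable if one of its functions has two nonzero partial derivatives at a point where it is analytic.*

Assumptions can still relate different values. For instance, $ld[now]\le ld[-1|0]+1$ is a *difference constraint*, of the form $x\le y+c$.

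**Example 4.** Add the capacity assumption $x+2y+3z\le10$ to difference constraints and bounds. Every lower bound on $y$ has the form $c$ or $w+c$, so eliminating $y$ only substitutes such terms for it. Coefficients are merged or deleted, and only finitely many coefficient vectors can arise on a fixed set of streams. ∎

**Theorem 3.** *Extend the theory of difference constraints and bounds on $\mathbb R$ by finitely many closed tame relations without parameters. The result is prunable if and only if it is monitorable. This holds exactly when the added relations are finite conjunctions of difference constraints, bounds, and inequalities from just one of the following classes, the same for all relations.*

- *Octagons: $x+y\le c$ and $x+y\ge c$.*
- *Packing: $\sum_i a_ix_i\le c$ with all $a_i\ge0$.*
- *Covering: $\sum_i a_ix_i\ge c$ with all $a_i\ge0$.*

## 5 Conclusion

For tame invertible theories, every perfect constant-memory monitoring method that works for the whole theory is explained by finite and linear pruning, up to coordinates. Without invertibility, monomials and three kinds of extensions of difference constraints give further positive cases. These lists are complete within their families.

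The results concern whole theories with assumptions, so a particular specification in a negative theory may still have a perfect monitor. They do not give the rate at which memory must grow. Future work includes determining this rate, classifying the remaining non-invertible theories, and treating unbounded integers, which need a different model of memory.

## References

1. Bourbaki, N.: Lie Groups and Lie Algebras, Chapters 1–3. Springer (1989)
2. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory. Cambridge University Press, 2nd edn. (2014)
3. Buechler, S.: Pseudoprojective strongly minimal sets are locally projective. J. Symb. Log. 56 (1991)
4. Bulín, J., Kompatscher, M.: Polynomial definability in constraint languages with few subpowers. arXiv:2305.01984
5. D'Angelo, B., et al.: LOLA: Runtime monitoring of synchronous systems. TIME (2005)
6. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
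7. Elekes, G., Rónyai, L.: A combinatorial problem on polynomials and rational functions. J. Comb. Theory A 89 (2000)
8. Finkbeiner, B., Fränzle, M., Kohn, F., Kröger, P.: Stream-based online and offline monitoring under measurement noise. arXiv:2608.13211
9. Finkbeiner, B., Fränzle, M., Kohn, F., Kröger, P.: Cutting corners on uncertainty: Zonotope abstractions for stream-based runtime monitoring. arXiv:2601.11358
10. Gianola, A., Montali, M., Winkler, S.: Monitoring data-aware temporal properties. arXiv:2605.14666
11. Hrushovski, E.: Unimodular minimal structures. J. London Math. Soc. 46 (1992)
12. Hrushovski, E., Pillay, A.: Weakly normal groups. Logic Colloquium '85 (1987)
13. Kallwies, H., Leucker, M., Sánchez, C.: Symbolic runtime verification for monitoring under uncertainties and assumptions. ATVA (2022), arXiv:2207.05678
14. Karr, M.: Affine relationships among variables of a program. Acta Informatica 6 (1976)
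15. Levi, H.: Composite polynomials with coefficients in an arbitrary field of characteristic zero. Amer. J. Math. 64 (1942)
16. Lion, J.-M., Speissegger, P.: Analytic stratification in the Pfaffian closure of an o-minimal structure. Duke Math. J. 103 (2000)
17. Loveys, J., Peterzil, Y.: Linear o-minimal structures. Israel J. Math. 81 (1993)
18. Miné, A.: The octagon abstract domain. Higher-Order and Symbolic Computation 19 (2006)
19. Nagy, P.T., Strambach, K.: Loops in Group Theory and Lie Theory. De Gruyter (2002)
20. Peterzil, Y., Starchenko, S.: A trichotomy theorem for o-minimal structures. Proc. London Math. Soc. 77 (1998)
21. Peterzil, Y., Starchenko, S.: Definable homomorphisms of abelian groups in o-minimal structures. Ann. Pure Appl. Logic 101 (2000)
22. Pillay, A.: On groups and fields definable in o-minimal structures. J. Pure Appl. Algebra 53 (1988)
23. Speissegger, P.: The Pfaffian closure of an o-minimal structure. J. Reine Angew. Math. 508 (1999)

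## A Missing Proofs

### A.1 The Framework

**Proof of Lemma 1.** (1) Each $B^t$ is expressible, so it equals $Q_q$ for some $q$ and a fixed tame $Q$. The set $B^{t+1}$ is first-order definable from $B^t$ and the next reading. By (T1), a tame function chooses a parameter for it. One extra register marks the first instant.

(2) Replace quantified variables by scratch registers, so that instructions assert atoms. For each register $r$ take inputs $r$ and $r'$, with the assumption $r'[now]=r[-1|d]$ for an arbitrary default $d$.

Start with an empty reading. Simulate each instruction by one reading, consisting of the asserted atom, if any, and $r=r'$ for every register that is not forgotten. Let $q$ be the monitor's state after the program.

One more reading keeps all registers and gives the designated ones the values $v$. It causes inconsistency exactly when $v$ is outside the result. So membership in the result is a fixed tame condition on $(q,v)$.

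(3) Treat the holes as additional free variables. Discard unsatisfiable formulas, since they yield only the empty result. Take an input for each register. For each formula, take fresh inputs for all its variables and assume its atoms.

Connect each register to its own previous value, and to each of these fresh inputs of the same sort, by a switch $y=x\cdot s$. Every switch has its own input $s$ and its own unobserved inputs for the quantified variables in the definition of the loop.

A plain reading can now fill the holes of a formula, attach it to registers, and select the registers to keep. Unattached formulas are satisfiable and constrain nothing else. Conclude as in (2). ∎

### A.2 Invertible Theories

**Proof of Lemma 2.** Partition each $Y_j\setminus Y_{j-1}$ into cells, where $Y_0=\emptyset$. Let $k\le c$ be the largest dimension that occurs, and let $M$ be the disjoint union of the $k$-dimensional cells.

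Call a subset of $G^n$ *null* if it is covered by countably many tame sets of dimension below $nk$. Then $G^n\setminus M^n$ is null and $M^n$ is not. Bijections of $G^n$ built from the group operations preserve null sets in both directions. By (T2), multiplication and inversion are analytic maps into $M$ near every point outside a null set.

*A chart.* Consider the identity

$$xy^{-1}z=\big((xu)\,(v(yu))^{-1}\big)\,(vz).$$

At $x=y=z=a$, the right side inverts $vau$ and multiplies the pairs

$$(a,u),\quad(v,au),\quad(au,(vau)^{-1}),\quad(v,a),\quad(v^{-1},va).$$

Each pair, and the element $vau$, is a projection of the image of $(a,u,v)$ under a bijection as above. So all these operations are analytic for $(a,u,v)$ outside a null set. Hence there is an $a\in M$ such that $xy^{-1}z$ is analytic near $(a,a,a)$.

Use $x\mapsto ax$ as a tame chart around $1$. In this chart $xy^{-1}$ is analytic near $(1,1)$, because $axy^{-1}=(ax)(ay)^{-1}a$. Fix a sufficiently small tame open neighbourhood $U$ of $1$ in the chart.

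We claim:

$$\text{every nonempty tame }S\subseteq G\text{ meets some }gU\text{ in dimension }\dim S.\tag{1}$$

Indeed, the map $(s,x)\mapsto sx^{-1}$ on $S\times U$ has an image of dimension at most $k$. So some fibre has dimension at least $\dim S$, and the fibre over $g$ is in tame bijection with $S\cap gU$.

*Conjugation.* Let $h\in G$ and apply (1) to $hUh^{-1}$. By (T2), $hxh^{-1}=g\varphi(x)$ on an open subset of $U$, with $\varphi$ analytic into $U$. For $x_0$ and $x$ in this subset,

$$h(x_0^{-1}x)h^{-1}=\varphi(x_0)^{-1}\varphi(x).$$

So conjugation by $h$ is analytic near $1$. A chart at $1$ in which $xy^{-1}$ and all conjugations are analytic near the identity extends to a Lie group structure [1, Ch. III, §1.9, Prop. 18].

*Tame subsets.* Let $S$ be a cell. Consider the points $x\in S$ near which $y\mapsto x^{-1}y$ is a $C^2$ map from $S$ into $U$. They form a tame set, which is dense in $S$ by (1) and (T2). Its complement therefore has smaller dimension. Induction on dimension proves the last statement. ∎

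In particular, tame subsets of $G$ have finitely many components in the Lie topology. Every compact subset lies in some $Y_j$, since finitely many translates of $U$ cover it. By (T4), one-parameter subgroups are tame on compact intervals.

**Proof of Lemma 3.** In the chart $U$ such a subgroup is tame, so its frontier has smaller dimension. It is thus locally closed at some point. A subgroup with this property is closed, and hence is a Lie subgroup.

Choose a finite intersection $K$ of members of the family with least dimension. Then $K^0$ lies in every member. The tame set $K\cap Y_j$ meets finitely many cosets of $K^0$. Each of these cosets either lies in all members or is disjoint from one of them. So finitely many further members suffice. ∎

**Proof of Lemma 4.** Put $T=\gamma^{-1}(S)$ and suppose $T\ne\mathbb R$. On compact intervals, $T$ is a finite union of points and intervals. Translate $S$ so that $0$ is a boundary point of the interior of $T$, and reverse $\gamma$ if necessary. Then for some $\delta>0$ we have $(0,\delta)\subseteq T$ and one of the following:

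- $(-\delta,0)$ is disjoint from $T$;
- $(-\delta,0)\subseteq T$ and $0\notin T$.

Choose $j$ with $S\cup\gamma([-1,1])\subseteq Y_j^n$. For $N\in\mathbb N$ and $0<\eta<N^{-2}$, consider

$$\{(x,y)\in Y_j^n\times Y_j^n\mid xy^i\in Y_j^n\text{ and }xy^i\gamma(\eta i^2)\in S\text{ for }1\le i\le N\}.$$

These sets are plainly streamable, because a program need only keep words for $x$, $y$ and $xy^i$. So their preimages in $[-1,1]^2$ under $(s,t)\mapsto(\gamma(s),\gamma(t))$ form a bounded family.

Near the origin, the preimage is given by $s+it+\eta i^2\in T$ for all $i\le N$. At the point $(s,t)=(\eta i(i+1),-\eta(2i+1))$, the $l$-th of these expressions equals

$$\eta(l-i)(l-i-1).$$

For small $\eta$, it vanishes for $l=i$ and $l=i+1$, and lies in $(0,\delta)$ for all other $l$. Near this point the preimage is therefore a wedge in the first case, and the complement of two crossing lines in the second. This gives $N-1$ corners for every $N$, a contradiction. ∎

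**Proof of Lemma 5.** Choose $j$ with $U\subseteq Y_j$. By Lemma 4, $Y_j$ contains every one-parameter subgroup. A connected abelian Lie group is the union of its one-parameter subgroups, so $H^0\subseteq S:=H\cap Y_j$. By Lemma 2, $H^0$ is tame and $S$ lies in finitely many cosets of $H^0$.

*Expressibility.* Let $p$ be a base for $Y_j$. For $q\in D$ and $N\in\mathbb N$, consider the images of the tuple $(p,q)$ under products of $N$ elements of $S$. These sets are plainly streamable. Each meets finitely many $H^0$-orbits, since $H^0$ is normal in $H$. By (T1) and (T3), the number of orbits has a bound $m$ independent of $N$ and $q$.

Let $g\in S$. It permutes the orbits, and two of the tuples $g^i(p,q)$ with $0\le i\le m$ lie in the same orbit. Hence $g^{m!}(p,q)=h(p,q)$ for some $h\in H^0$. Since $p$ is a base, $h$ does not depend on $q$. Thus $g^{m!}=h$.

As $H^0$ is divisible, $H^0=\{g^{m!}\mid g\in S\}$, which is expressible.

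*Absence of torsion.* The finite sets $\{h\in H^0\mid h^N=1\}$ are plainly streamable, so their sizes are bounded. Hence $H^0$ has no circle factor, and there is a Lie group isomorphism $\lambda:H^0\to\mathbb R^k$ for some $k$.

*Tameness.* By (T4), $\lambda$ is tame near $1$. On a cell of $H^0$ given by Lemma 2, $\lambda$ is $C^2$ and satisfies $\lambda(y)=\lambda(x)+\lambda(x^{-1}y)$. So its derivative at $x$ is a tame function of $x$. By (T4), $\lambda$ is tame on each cell. ∎

**Proof of Lemma 6.** Identify the product with $\mathbb R^k$. Lemma 4, applied to lines after a translation, gives:

$$\text{an expressible set containing an open piece of an affine subspace contains all of it.}\tag{2}$$

Suppose $S$ is nonempty, expressible and not affine, with least dimension $r$. Let $P$ be the set of pairs of distinct points of $S$ whose line is not contained in $S$.

For $(a,b)\in P$, the expressible set $S\cap(a+b-S)$ contains $a$ and $b$ but not their line. By minimality it has dimension $r$. So $a+b$ belongs to

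$$Z=\{z\mid\dim(S\cap(z-S))=r\}.$$

Counting pairs $(s,z-s)\in S^2$ gives $\dim Z+r\le2r$, so $\dim Z\le r$.

*Step 1: $S$ contains an affine subspace $A$ of dimension $r$.* Take an $r$-dimensional cell $M$ that is relatively open in $S$.

Suppose $P$ contains $M_1\times M_2$ for some nonempty connected open $M_1,M_2\subseteq M$. Addition maps this product into $Z$, so it has rank at most $r$. The tangent spaces at points of $M_1$ then all equal those at points of $M_2$. Hence $M_1$ is an open piece of an affine subspace.

Otherwise, the complement of $P$ is dense in $M^2$. For pairs $(a,b)$ in this complement, $b-a$ is tangent to $M$ at $a$. By continuity this holds for all pairs, so $M$ is an open piece of an affine subspace.

In both cases (2) gives $A$.

*Step 2: $S$ contains no other translate of $A$.* Let $W$ be the direction space of $A$, and put $S'=\{x\mid x+W\subseteq S\}$. Since $\dim S=r$, this is a finite union of cosets of $W$.

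For $x\notin S'$, the set $\{v\in W\mid x+v\in S\}$ has dimension below $r$, by (2). Consider the tuples $(v_1,\dots,v_l)\in W^l$ for which some $x\notin S'$ satisfies $x+v_i\in S$ for all $i$. They form a set of dimension at most $k+l(r-1)$. For $l>k$ this is below $lr$, so some tuple lies outside that set. For this tuple $S'=\bigcap_i(S-v_i)$, and $S'$ is expressible.

If $S'$ contained two cosets, its $N$-fold sums would have at least $N+1$ components. These sums are plainly streamable, so $S'=A$.

*Step 3: contradiction.* Pick $b\in S\setminus A$. The points $a\in A$ whose line to $b$ lies in $S$ form a set of dimension below $r$, since otherwise $\dim S>r$. For all other $a\in A$ we have $a+b\in Z$. Hence

$$\{(a,s)\in A\times S\mid a+b-s\in S\}$$

has dimension $2r$. So for an $r$-dimensional set of points $s\in S$, the set $S$ contains an open piece of $A+b-s$. By (2) and Step 2, all these $s$ lie in $b+W$. By (2) again, $b+W\subseteq S$. Thus $b\in S'=A$, a contradiction. ∎

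**Proof of Theorem 1.** Products of a finite relation and an affine subspace are closed under conjunction, substitution and projection. On a fixed tuple of sorts they are described by a finite choice and a matrix of fixed size. So (d) implies (a). Lemma 1 shows that (a) implies (b), and (b) clearly implies (c). Assume (c).

*Step 1: $V=G^0$ is a vector group.* The double centralizer of a one-parameter subgroup is abelian, contains that subgroup, and meets each $Y_j$ in an expressible set. By Lemma 5, every one-parameter subgroup lies in a vector group.

For vector groups $V_1,V_2$, the set $\{(g,h)\in V_1\times V_2\mid gh=hg\}$ is expressible and contains both factors. By Lemma 6 it is all of $V_1\times V_2$. The one-parameter subgroups generate $V$, so $V$ is abelian. Apply Lemma 5 with $H=G$.

*Step 2: $V$ is central.* The set $\{(v,gvg^{-1})\mid v\in V,\ g\in Y\}$ is expressible. Since $Y$ meets finitely many cosets of $V$, it is a finite union of graphs of linear maps, one of which is the identity. By Lemma 6 they are all the identity. As $Y$ generates $G$, the group $V$ is central.

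Since $G$ is transitive, $V$ therefore acts freely on $D$. It has finitely many orbits, because $D=Y(e)$. Centrality also gives

$$v(x)\cdot y=v(x\cdot y)=x\cdot v(y),\qquad\text{and hence}\qquad L_{v(x)}=vL_x.\tag{3}$$

*Step 3: coordinates.* Let $N$ be the factorial of the number of orbits. Each $L_x$ permutes the orbits, so $L_x^N(e)$ lies in the orbit of $e$. Let $\pi(x)$ be the unique element of $V$ with

$$\pi(x)^N(e)=L_x^N(e).$$

The map $\pi$ is expressible, and (3) gives $\pi(v(x))=v\pi(x)$. So the expressible set $F=\pi^{-1}(1)$ contains exactly one point of each orbit, including $e$. The map $(f,v)\mapsto v(f)$ is an expressible bijection $F\times V\to D$.

By (3), taking the $F$-component of the product makes $F$ an expressible loop. For $a,b\in F^n$, let $\sigma_{ab}(x)=(a/x)\cdot b$, computed componentwise in this loop. This is an expressible permutation of $F^n$ that exchanges $a$ and $b$.

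*Step 4: no interaction.* Let $S\subseteq F^n\times V^n$ be expressible, and let $T_0$ be its projection to $F^n$. By Lemma 6, the fibre $S_f\subseteq V^n$ is affine for every $f\in T_0$. Suppose these fibres are not all equal.

Choose a minimal expressible $T\subseteq T_0$ on which they are not all equal. If $a,b\in T$ and $S_a\ne S_b$, then $T\cap\sigma_{ab}^{-1}(T)$ contains $a$ and $b$, and hence equals $T$. So these maps $\sigma_{ab}$ generate a finite group $\Sigma$ of expressible permutations of $T$. This group is transitive, since the graph joining points with different fibres is connected.

The set

$$\bigcup_{f\in T}\ \prod_{\sigma\in\Sigma}S_{\sigma(f)}$$

is an expressible subset of a power of $V$. By transitivity, the finitely many affine subspaces in this union have the same dimension. They are not all equal, as the factor for $\sigma=1$ shows. So the union is not affine, contradicting Lemma 6.

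Thus every expressible relation on $D$ is the product of a finite relation and an affine subspace.

*Step 5: the individual sorts.* Having the same $i$-th component is an expressible equivalence relation on $D$. By Step 4 it is the product of an equivalence relation $\theta_i$ on $F$ and an affine equivalence relation on $V$. The latter is congruence modulo a subspace $W_i$. So the $i$-th sort is in tame bijection with $(F/\theta_i)\times(V/W_i)$.

Every predicate and function graph is the image of its expressible preimage in a power of $D$. The quotient maps preserve the product form, which proves (d). ∎

**Proof of Corollary 1.** A split group is the direct product of a finite group and $\mathbb R^k$ with an affine group law. After moving the identity to $0$, an affine group law is addition.

For $(\mathbb R,+)$ the finite factor is trivial, because there is no torsion. The change of coordinates is then tame and additive, hence linear. The second statement now follows from Theorem 1. ∎

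### A.3 Polynomial Operations

**Proof of Theorem 2.** *Sufficiency.* The affine case is clear. In the monomial case, shift $p$ to $0$.

Put $\mu(x,y,z)=xy^{-1}z$, with $0^{-1}=0$. This operation fixes constants and commutes with monomials. So every expressible relation is closed under $\mu$, applied componentwise.

The tuples of the relation with a given support $I$ therefore form the empty set or a coset of a tame subgroup of $(\mathbb R\setminus\{0\})^I$. Take signs and logarithms. A tame subgroup of $\{\pm1\}^I\times\mathbb R^I$ meets $\{1\}\times\mathbb R^I$ in a linear subspace $W$. If it contains $(s,v)$, then $2v\in W$, so it is the product of a finite group and $W$. There are finitely many supports, so the family is bounded.

By Lemma 1, it remains to derive the classification from boundedness of streamable families.

*Necessity.* Let $\mathcal M$ be the set of nonconstant univariate polynomials given by terms with constants. Suppose some operation is not affine. Then $\mathcal M$ has a member of degree at least two. If some variable occurs with degree at least two, fix the others generically. Otherwise, identify the variables of a monomial of maximal degree and set the others to $0$.

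We first show that every $g\in\mathcal M$ of degree at least two has just one complex critical point.

Take a term $f(x,a)$ that depends on both arguments, and put $h_a(x)=g(f(x,a))$. Outside a finite set of values of $a$, the polynomial $h_a$ has a fixed degree at least two and $\partial_ah_a\ne0$. Define

$$\Psi_n(a_1,\dots,a_n)=h_{a_n}\circ\dots\circ h_{a_1}.$$

The graphs of these polynomials are streamable, so the images of the maps $\Psi_n$ have bounded dimension. Let $n\ge2$ be least such that the generic rank of $d\Psi_n$ is below $n$.

Through every point of a nonempty Zariski-open set there passes a curve with nonzero velocity on which $\Psi_n$ is constant. We may assume that $d\Psi_{n-1}$ is injective at the first $n-1$ and at the last $n-1$ coordinates of the point. By the chain rule, the first and last entries of the velocity are then both nonzero.

We use Levi's lemma [15]: if nonconstant polynomials in characteristic zero satisfy $A\circ B=A'\circ B'$ and $\deg B=\deg B'$, then $B'=\lambda\circ B$ and $A'=A\circ\lambda^{-1}$ for an affine $\lambda$.

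Apply it along the curve, splitting off the innermost factor and then the outermost factor. All but finitely many $a$ occur as a first coordinate and as a last coordinate of points of the Zariski-open set. For such an $a$ and all $a'$ near it, we obtain affine $\lambda,\nu$ with

$$h_{a'}=\lambda\circ h_a=h_a\circ\nu.$$

So infinitely many affine maps $\nu$ permute the complex critical points of $h_a$. An affine map is determined by two values, so there is only one critical point. Since $f(\cdot,a)$ maps onto $\mathbb C$, the same holds for $g$.

Now fix one such $g$, with critical point $p$, which is real by uniqueness. For $u\in\mathcal M$, the polynomial $g\circ u\circ g$ also has a single critical point. Its critical points include $p$ and all of $g^{-1}(u^{-1}(p))$. Hence $u^{-1}(p)=\{g(p)\}$ over $\mathbb C$. Taking $u(x)=x$ gives $g(p)=p$. So every $u\in\mathcal M$ has the form $p+c(x-p)^d$.

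Shift $p$ to $0$. If an operation contained a variable with two different exponents, counting exponent zero, fixing the other variables generically would give a member of $\mathcal M$ that is not a monomial. So every operation is a monomial. ∎

### A.4 Interval Readings

**Proof of Proposition 1.** Fix all other arguments, obtaining $f(x,y)$ with both partial derivatives nonzero at $(x_0,y_0)$. For $x$ and $y$ in small intervals around $x_0$ and $y_0$, define

$$f(x,y_0)\circ f(x_0,y)=f(x,y).$$

This partial operation is expressible and analytic. In a coordinate centred at $f(x_0,y_0)$, it satisfies $u\circ v=u+v+O(|uv|)$.

Put $z_0=u$ and $z_i=z_{i-1}\circ v$. The sets $\{(u,v)\mid z_i\ge-\eta i^2\text{ for }1\le i\le N\}$ are streamable. As $\eta\to0$, the function $z_i(\eta s,\eta t)/\eta$ tends to $s+it$ in $C^1$ on compact sets. So the $N-1$ transversal corners computed in the proof of Lemma 4 persist for small $\eta$. The family is unbounded, and Lemma 1 applies. ∎

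**Proof of Theorem 3.** *Sufficiency.* Use Fourier–Motzkin elimination. Octagonal constraints are closed under it. In the packing case, a lower bound on a variable has the form $c$ or $x+c$. So every resulting inequality is a difference constraint, a bound, or has a coefficient vector obtained from a given one by merging and deleting entries. Covering is symmetric.

On a fixed set of variables there are thus finitely many coefficient vectors. Keeping the strongest inequality for each proves prunability.

For necessity, assume by Lemma 1 that streamable families are bounded. Translates and finite intersections of translates are streamable, since $x=y+c$ is expressible.

*Step 1: functions of one variable.* Suppose one formula with holes defines the epigraphs of a family of functions on intervals. We claim that only finitely many slopes occur in the whole family. We also claim that at each interior point the one-sided limits agree and the left slope is at most the right slope.

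Intersections of translated epigraphs are epigraphs of maxima. In each of the following cases, for small $\eta$, such a maximum has at least $N-1$ corners.

- If $N$ different slopes $\sigma_i$ occur at analytic points, translate the corresponding points of the graphs to $(\eta\sigma_i,\eta\sigma_i^2/2)$. After rescaling by $1/\eta$, the graphs approach $N$ tangents of a parabola.
- If a piecewise affine function has a jump $J\ne0$, translate it by $i(\eta,J/(2N))$ for $1\le i\le N$.
- If it has a concave kink with slopes $\sigma_->\sigma_+$, translate it by $i\eta(1,(\sigma_-+\sigma_+)/2)$ for $1\le i\le N$.

The first case bounds the number of slopes, so the functions are piecewise affine. The other two then prove the second claim. A symmetric statement holds for hypographs.

*Step 2: every nonempty compact expressible $R\subseteq\mathbb R^n$ is a convex polytope.* For $n=1$, a gap in $R$ gives a jump of $x\mapsto\min\{u\in R\mid u\ge x\}$ on $(-\infty,\max R]$. The epigraph of this function is expressible, contradicting Step 1.

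For $n>1$, put $K=R+[0,\varepsilon]^n$. By induction, its projection $K'$ to the first $n-1$ coordinates is a full-dimensional polytope. By the case $n=1$, the fibres of $K$ are intervals $[f(x),g(x)]$.

Apply Step 1 to the restrictions of $f$ to axis-parallel lines. Since $K$ is closed, $f(x)$ is at most the common one-sided limit. Since $K$ is a union of cubes, it is also at least that limit. So in the interior of $K'$ these restrictions are continuous and convex, with slopes from a finite set.

It follows that $f$ is locally Lipschitz there and, by (T2), is a continuous selection from finitely many affine functions. Consider the hyperplanes on which two of these functions agree. Near a point on just one such hyperplane, $f$ is affine or is the maximum or minimum of two affine functions. Convexity on a transversal axis-parallel line excludes a proper minimum. Thus $f$ is convex on generic segments, and by continuity on the whole interior of $K'$. Likewise, $g$ is concave and piecewise affine.

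Since $K$ is the closure of its interior, it is a convex polytope. Intersecting over $\varepsilon>0$ shows that $R$ is convex. By cancellation for Minkowski sums of compact convex sets [2, §3.1], $R=\{x\mid x+[0,\varepsilon]^n\subseteq K\}$, which is a polytope.

Intersecting with large boxes now shows that every added relation is convex and locally polyhedral. By (T2) it has finitely many facets, so it is a polyhedron.

*Step 3: the facet normals.* A nonempty polyhedron $R$ is the intersection of the sets $R+O$, where $O$ ranges over the closed orthants. These sets are expressible and full-dimensional. It suffices to classify their facet normals.

Call a vector $a$ *available* if $\{x\in[-\delta,\delta]^n\mid a\cdot x\le0\}$ is expressible for some $\delta>0$. Facet normals are available, by translation. Availability is preserved by positive scaling and by permuting, deleting or merging entries.

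If $(\lambda,-1)$ is available with $\lambda>0$, then $\lambda=1$. Indeed, chaining gives $\lambda^ix\le y$ near the origin for every $i$, using a fixed number of registers. For $\lambda\ne1$ these slopes are distinct, and intersections of translates have arbitrarily many corners.

Consequently, in an available vector a positive and a negative entry have the same absolute value. If both signs occur, merging two entries of equal sign would contradict this. So a normal with both signs belongs to a difference constraint.

Finally, suppose that a nonnegative normal and a nonpositive normal both have at least two nonzero entries. Take any available $(\alpha,\alpha')$ and $(-\beta,-\beta')$, with all four numbers positive. Eliminating $y$ from

$$\alpha x+\alpha'y\le0,\qquad\beta z+\beta'y\ge0$$

shows that $(\alpha/\alpha',-\beta/\beta')$ is available. Hence $\alpha/\alpha'=\beta/\beta'$. Exchanging $\alpha$ and $\alpha'$ gives $\alpha=\alpha'$ and $\beta=\beta'$.

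So the nonzero entries of each normal with a single sign are equal. There are at most two of them, since merging two out of three would give a ratio of $2$. This is the octagonal case.

Otherwise, all normals other than differences and bounds have the same sign, which is the packing or the covering case. ∎
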